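# Cyclic Geodesic L₂ Rotation Averaging: Non-Convergence and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiple rotation averaging can be carried out by replacing each rotation in turn by a mean of the estimates supplied by its neighbours. Hartley, Trumpf, Dai and Li left the convergence of this algorithm open. We show that, for the geodesic and quaternion L₂ costs and a fixed cyclic order, it can fail even with exact measurements. On a suitable graph, and for an open set of initial values, every mean is unique, yet the sweeps do not converge and none of their limit points is stationary. For the geodesic L₂ cost we also construct one fixed graph with exact measurements on which it is undecidable whether the algorithm, run in exact arithmetic, converges from given initial values. Two positive results, valid for both costs, mark the limits of these examples. The algorithm converges if the residuals eventually stay below a constant smaller than π/2, and this threshold is sharp. If the nodes of a simple graph are chosen independently and uniformly at random, it converges almost surely for all measurements and initial values.

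**Keywords** rotation averaging · geodesic distance · quaternion distance · L₂ mean · block coordinate descent · undecidability

## 1 Introduction

We study the iterative algorithm of [8, section 7.4]. Throughout, $d(R,S)\in[0,\pi]$ is the angular distance on SO(3).

**Multiple rotation averaging.** We are given a connected simple graph with at least two nodes, and a measurement $R_{ij}=R_{ji}^{-1}$ on each edge. The cost of a configuration $z=(R_j)$ is

$$C(z)=\sum_{\text{edges }ij}\psi\big(d(R_{ij}R_i,R_j)\big).$$

The choice $\psi(\theta)=\theta^2$ gives the geodesic L₂ cost, and $\psi(\theta)=4\sin^2(\theta/4)$ gives the quaternion L₂ cost. The angles in the sum are the *residuals*. In both of our examples every $R_{ij}$ is the identity, so the measurements are exact and the minimum cost is zero.

**The iterative algorithm.** The *estimates* at node $j$ are the rotations $R_{ij}R_i$, where $i$ runs over its neighbours. An *update* replaces $R_j$ by a mean of these estimates, that is, by a global minimizer of $C$ with respect to $R_j$. A *sweep* updates all nodes in a fixed order, always using the latest values, and the *cyclic algorithm* repeats sweeps indefinitely. This is the cost-decreasing method described in the text accompanying Algorithm 5 of [8].

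The cost converges because it never increases. In [8], convergence of the rotations is left open, and it is asserted that the limit of a convergent subsequence is at least a local minimum in each rotation separately.

**Approach and prerequisites.** Two rotations at distance π have two means. A node placed between two such groups of estimates can therefore turn through π for an arbitrarily small gain. We arrange for a geometrically decaying perturbation to pay for infinitely many of these turns. In the second example the turns also control the rates of decay, which provides an unbounded memory. The constructions use calculus, linear algebra and Minsky's theorem on counter machines.

**New results.**

1. For both costs, the cyclic algorithm can fail to converge on an open set of initial values, with no stationary limit point (theorem 1). This answers the question of [8] in the negative, and shows that the assertion about subsequences needs an additional hypothesis.
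2. For the geodesic cost, convergence in exact arithmetic is undecidable on a fixed graph (theorem 2). Thus no computable test identifies exactly the initial values from which the algorithm converges.
3. For both costs, the sharp residual threshold for convergence is π/2 (theorems 1 and 3). Choosing nodes independently at random removes the need for a threshold (theorem 4).

The examples use initial values of our choosing, as Algorithm 5 permits. They do not use propagation along a spanning tree, which solves exact instances immediately.

**Structure of the paper.** Section 2 reviews earlier work, and section 3 collects facts about a single update. Sections 4 and 5 contain the two constructions, and section 6 the convergence theorems.

## 2 Previous Work on Iterative Averaging

### 2.1 Iterative averaging in computer vision

Node-by-node averaging is used in [7, 8]. Wilson and Bindel [16] study the local minima of intrinsic averaging costs. Our examples exhibit a different failure, since the algorithm need not reach even a local minimum.

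The closest work in vision is that of Maunu and Lerman [11]. For the L₁ cost they observe that the coordinate update need not be a closed map, and they exhibit spurious fixed points under corrupted measurements. In our examples the measurements are exact, and the cost is analytic near every configuration visited.

### 2.2 Coordinate descent in optimization

Powell [13] constructed functions of three variables on which exact coordinate descent cycles near non-stationary points. The idea of breaking a tie by a geometrically decaying perturbation, used in section 4, is his. Bolte and Pauwels [4] give non-convergent examples with smooth convex functions. In those constructions the function is designed for the purpose. Here the cost is prescribed, and we choose only the graph, the order and the initial values.

Positive results such as those of Tseng [15] assume convexity or uniqueness properties of the block problems that fail at our limit points. The Łojasiewicz argument in section 6 is standard [1, 2].

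### 2.3 Other related research

Piecewise affine maps can simulate Turing machines [9], and their stability is undecidable [3]. We borrow from that literature the idea of storing unbounded discrete data in real coordinates. Among natural descent methods, predicting the outcome of the k-means method is PSPACE-complete [14], but that method always terminates. We know of no earlier undecidability result for rotation averaging.

## 3 Single Rotation Averaging

We use three facts from [8], valid for both costs.

- **(F1)** The function $R\mapsto\psi(d(R,S))$ is analytic, with positive definite Hessian, wherever $\theta=d(R,S)<\pi$. Its gradient has length $\psi'(\theta)$ and points away from $S$ [8, table 3].
- **(F2)** A mean is never at distance π from an estimate [8, proof of theorem 3].
- **(F3)** A closed ball of radius less than π/2 is convex. If it contains the estimates, it contains all their means [8, lemma 7 and theorem 5].

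Write $Z(\varphi)$ and $X(\varphi)$ for the rotations through $\varphi$ about the z and x axes.

**Lemma 1** *Two rotations at distance $\theta<\pi$ have their midpoint as their only mean. Two rotations at distance π, with quaternions $\mathbf p$ and $\mathbf q$, have exactly two means, $(\mathbf p\pm\mathbf q)/\sqrt2$.*

*Proof.* Since ψ is increasing and strictly convex, the triangle inequality bounds the cost below by $2\psi(\theta/2)$. Equality holds exactly at the midpoints of shortest geodesics. □

**Lemma 2** *Let $W$ be a single averaging cost with global minimizers $P_1,\dots,P_m$. There are small disjoint balls centred at the $P_i$, and a constant $c>0$, with the following property. Let $F$ be the cost of at most $cM$ further estimates, each within $3\pi/4$ of every $P_i$. Then $MW+F$ has exactly one local minimum in each ball, it is nondegenerate, and all global minima are among these.*

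*Proof.* By (F2), we may choose the balls so that all distances to estimates stay below π on them. By (F1), the Hessian is positive definite there. Outside the open balls, $W$ exceeds its minimum by a positive constant, whereas $0\le F\le cM\psi(\pi)$. For small $c$, the value at each centre is therefore less than every value outside the open balls. □

We also need the derivative of an update near the circle $\Gamma=\{Z(\varphi)\}$. Write a unit quaternion near $Z(\varphi)$ as

$$\sqrt{1-|\eta|^2}\,\Big(\cos\tfrac{\varphi+y}2,\,0,\,0,\,\sin\tfrac{\varphi+y}2\Big)+(0,\eta_1,\eta_2,0).$$

We call $y$ the *planar* displacement and $\eta\in\mathbb R^2$ the *transverse* displacement.

**Lemma 3** *Suppose that a local minimum and its estimates lie on Γ, at distances $0<\theta_u<\pi$. Choose the quaternions of the estimates to have positive inner product with that of the minimum. The minimum depends smoothly on the estimates, and to first order*

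$$y=\frac{\sum_u\psi''(\theta_u)y_u}{\sum_u\psi''(\theta_u)},\qquad 
\eta=\frac{\sum_u\gamma_u\eta_u}{\sum_u\gamma_u\cos(\theta_u/2)},\qquad 
\gamma_u=\frac{\psi'(\theta_u)}{\sin(\theta_u/2)}.$$

*Proof.* Smoothness follows from (F1) and the implicit function theorem. Since $\cos(\theta_u/2)=\langle\mathbf r,\mathbf s_u\rangle$, stationarity of $\mathbf r$ says that

$$\sum_u\gamma_u\mathbf s_u=\Big(\sum_u\gamma_u\cos(\theta_u/2)\Big)\mathbf r.$$

The middle two coordinates give the formula for η. The reflection $\eta\mapsto-\eta$ is an isometry, so $y$ has no first-order dependence on the $\eta_u$. On Γ, stationarity reads $\sum_u\pm\psi'(\theta_u)=0$. Differentiating this gives the formula for $y$. □

## 4 An Example of Non-Convergence

**Theorem 1** *There are a connected simple graph, with all measurements equal to $I$, and an order of its nodes, with the following property. For either cost, there is a non-empty open set of initial values from which the cyclic algorithm behaves as follows.*

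1. *Every update has a unique mean.*
2. *The angle moved in a sweep tends to π for some nodes and to 0 for the others. Hence neither the rotations nor the relative rotations converge.*
3. *At every limit point of the configurations reached at the ends of sweeps, $C$ is differentiable and has non-zero gradient.*
4. *The largest residual tends to π/2.*

We first describe a periodic run with ties, and then perturb it so that every tie is broken in favour of moving.

### 4.1 The graph

Let $L$ be a large integer. The nodes are divided into classes.

The *ring* has classes $A_k$, $k\in\mathbb Z_8$, of size $L$ for even $k$ and $L^2$ for odd $k$. Join $A_k$ completely to $A_{k+1}$.

The *motor* has classes $M_{j,k}$ of size $L$, where $1\le j\le4$ and $k\in\mathbb Z_4$. Join $M_{j,k}$ completely to $A_{2k\pm2}$, and to $M_{i,k\pm1}$ for each $i\ne j$. Then, for each $i<j$ and each $k$, delete

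- one perfect matching between $M_{j,k}$ and $M_{i,k+1}$, if $j-i$ is odd;
- two disjoint perfect matchings between $M_{j,k}$ and $M_{i,k-1}$, if $j-i=2$.

Call $M_j=\bigcup_kM_{j,k}$ a *group*. A sweep updates the even ring classes, the odd ring classes, and then $M_1,M_2,M_3,M_4$. None of these six sets contains an edge, so the order within each is immaterial.

### 4.2 A run with ties

In the *reference run*, $A_k$ stays at $Z(k\pi/4)$, and $M_{j,k}$ is at $Z(k\pi/2+t\pi)$ after sweep $t$. Every residual is always π/4 or π/2.

The estimates of a ring node are placed symmetrically about its position on Γ. This position is its unique mean, by lemma 1 for odd classes and by lemma 2 for even classes.

Now consider a node of $M_{j,k}$ that is about to move to $Z(\varphi)$. Its neighbours are either *ahead*, at $Z(\varphi+\pi/2)$, or *behind*, at $Z(\varphi-\pi/2)$. The motor classes ahead are $M_{i,k+1}$ for $i<j$ and $M_{i,k-1}$ for $i>j$, because the latter have not yet moved in this sweep. The deletions therefore remove one neighbour ahead from each of the two groups with $i-j$ odd. They remove two neighbours behind from the group with $|i-j|=2$.

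This leaves $4L-2$ neighbours on each side. By lemma 1, the means are exactly the old and the new position, so the reference run is a valid run with ties.

At the end of a sweep, $M_3$ and $M_4$ have moved since $M_2$ was updated. A node of $M_2$ then has $4L-3$ neighbours ahead and $4L-1$ behind. Its gradient has length

$$2\psi'(\pi/2)\ne0. \tag{1}$$

### 4.3 Linearization

Let $z^*$ be the initial reference configuration. Continue each reference update to nearby configurations by following its local minimum. Two sweeps of these continued updates define a smooth map Φ with $\Phi(z^*)=z^*$.

At each motor update, define the *margin* to be the locally minimal cost near the old position minus the locally minimal cost near the new position. These finitely many margins are smooth functions of the starting configuration, and vanish at $z^*$. Near $z^*$, if all margins are positive, then all means are unique and two sweeps of the algorithm coincide with Φ.

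A local minimizer is stationary, so its own movement does not affect its value to first order. The derivative of a margin is therefore

$$\ell=2\psi'(\pi/2)\Big(\sum_{u\text{ behind}}y_u-\sum_{u\text{ ahead}}y_u\Big), \tag{2}$$

where $y_u$ is the planar displacement at the time of that update. By lemma 3, $D\Phi(z^*)$ is the direct sum of a planar part $P$ and a transverse part.

Since all measurements are $I$, the algorithm commutes with the action of SO(4) on quaternions. The stabilizer of $z^*$ is one-dimensional. Its orbit $\mathcal O$ is thus five-dimensional, with one planar and four transverse directions, and Φ fixes $\mathcal O$ near $z^*$.

**Lemma 4** *For large $L$, the tangent space to $\mathcal O$ has a $D\Phi$-invariant complement $\mathcal S=\mathcal S_y\oplus\mathcal S_\eta$, and there are $\lambda\in(0,1)$ and $v\in\mathcal S_y$, such that*

1. *$Pv=\lambda v$, and $\|P^t\|=O(\lambda^t)$ on $\mathcal S_y$;*
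2. *the spectral radius of $D\Phi$ on $\mathcal S$ is less than $\sqrt\lambda$;*
3. *every margin has derivative $\ell(v)>0$.*

*Proof.* Split the displacements into those constant on each class and those with zero sum on each class. Both subspaces are invariant. On the second, only the deleted matchings contribute, so $D\Phi$ has norm $O(1/L)$ in the maximum norm.

On the first subspace, $D\Phi$ is a matrix of fixed size, which converges as $L\to\infty$. In the limit the motor has no influence on the ring. The limiting matrix is therefore block triangular, and we can treat ring and motor separately.

*The ring.* One sweep acts on the planar displacements of the odd classes by

$$y_k\leftarrow(y_{k-2}+2y_k+y_{k+2})/4.$$

The eigenvalues are $1,\frac12,\frac12,0$. Each transverse coordinate obeys the same rule divided by $\cos^2(\pi/8)$, with $\eta_{k+8}=-\eta_k$ because a full turn reverses the quaternion. Its eigenvalues are $1$ and $\tan^2(\pi/8)<\frac12$, each twice. The even classes add only zero eigenvalues. In total, the eigenvalue 1 has multiplicity five.

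*The motor.* Set the ring displacements to zero. Let $Y_m\in\mathbb R^4$, indexed by $k$, be the planar displacement produced by the $m$-th group update. Then

$$Y_m=\tfrac14U(Y_{m-1}+Y_{m-2}+Y_{m-3}),\qquad (UY)_k=\tfrac12(Y_{k-1}+Y_{k+1}).$$

The eigenvalues of $U$ are $\sigma=1,0,0,-1$, and the characteristic equations are $4\zeta^3=\sigma(\zeta^2+\zeta+1)$.

For $\sigma=1$ there is a simple positive root $\mu\in(0.85,0.9)$, so $\mu^4>\frac12$. Every other root has smaller modulus. Indeed, $|\zeta|\ge\mu$ implies $|\zeta^{-1}+\zeta^{-2}+\zeta^{-3}|\le4$, with equality only at $\zeta=\mu$.

For transverse displacements, note that $M_{j,k}$ and $M_{j,k+2}$ move to the two different means of lemma 1. Let $\eta,\eta'$ be the displacements of the two adjacent classes in another group. By lemma 3, their contributions to these two classes are, up to signs and order,

$$\tfrac14(\eta+\eta')/\sqrt2\quad\text{and}\quad\tfrac14(\eta-\eta')/\sqrt2.$$

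This is one quarter of an orthogonal map. The Euclidean norms $b_m$ of successive group displacements thus satisfy $b_m\le\frac14(b_{m-1}+b_{m-2}+b_{m-3})$, and so $b_m=O(\mu^m)$.

*Finite $L$.* Two sweeps contain eight group updates. In the limit, therefore, all but five eigenvalues of $D\Phi$ have modulus at most $\mu^8$. Apart from 1, the strictly dominant planar eigenvalue is $\mu^8$, and it is simple. For finite $L$, the orbit supplies five eigenvalues exactly equal to 1. Continuity of the spectrum now gives parts 1 and 2, with $\lambda\to\mu^8$.

We may normalize $v$ to converge to the vector that is zero on the ring and equals $\mu^j$ on $M_j$. The graph automorphism $A_k\mapsto A_{k+2}$, $M_{j,k}\mapsto M_{j,k+1}$ commutes with the planar updates. Since λ is simple and the limiting vector is invariant, $v$ is exactly invariant for large $L$.

Consequently each group update produces a single value $y_m$ on the whole group, and the even ring classes also share one value. Everything in (2) cancels except the deleted neighbours, leaving

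$$\ell(v)=2\psi'(\pi/2)\,(y_{m-1}-2y_{m-2}+y_{m-3}).$$

As $L\to\infty$, the last factor tends to $\mu^{m-3}(1-\mu)^2>0$. □

### 4.4 Breaking the ties

*Proof of theorem 1.* Fix $L$ large enough for both costs. By the inverse function theorem, configurations near $z^*$ have coordinates $g\cdot(z^*+\xi)$. Here $\xi\in\mathcal S$, and $g$ lies in a local transversal to the stabilizer in SO(4). Discarding $g$, the map Φ induces a smooth map

$$\xi_{t+1}=D\Phi\,\xi_t+O(|\xi_t|^2).$$

By lemma 4, there is $\nu<\sqrt\lambda$ such that $|\xi_t|=O(\nu^t|\xi_0|)$ for small $\xi_0$. The planar part of $\xi_t$ is therefore

$$y_t=P^ty_0+\sum_{s<t}O\big(\lambda^{t-1-s}\nu^{2s}|\xi_0|^2\big)=P^ty_0+O(\lambda^t|\xi_0|^2).$$

Choose a small $c>0$, and take any $\xi_0$ with $|\xi_0-cv|<c^2$. Together with the free choice of $g$, this defines an open set of initial values. Each margin in the $t$-th pair of sweeps is

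$$\lambda^t\big(c\,\ell(v)+O(c^2)\big),$$

uniformly in $t$. For small $c$ all margins are positive. By induction, the algorithm follows the continued updates forever, and every mean is unique.

Since $\xi_t\to0$, the run approaches the reference run up to isometries. This gives parts 2 and 4, and part 3 follows from (1). □

## 5 Undecidability of Convergence

In this section $\psi(\theta)=\theta^2$.

**Theorem 2** *There are a fixed connected simple graph with all measurements equal to $I$, an order of its nodes, and a computable family of initial configurations $z(w)$, $w\in\mathbb N$, with the following properties.*

1. *Each initial rotation is $Z(k\pi/6)X(\delta)$, with $k$ an integer and δ rational.*
2. *Every update of the cyclic algorithm started at $z(w)$ has a unique mean.*
3. *The set of $w$ for which the algorithm converges is undecidable.*

We first allow parallel edges, non-trivial measurements, and an *anchor* node held at $I$. Section 5.4 removes all three.

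### 5.1 Counter machines

A two-counter machine has finitely many states and two non-negative integer counters. Each non-halting state $q$ tests one counter $c$. It has two *rules*: $(q,0)$ applies if the counter is zero, and $(q,+)$ applies otherwise. A rule changes that counter by $-1$, $0$ or $1$, never making it negative, and passes to a state $q'$. By duplicating states we may assume $q'\ne q$.

Minsky [12, chapter 14] showed that there is such a machine for which halting, from a fixed initial state with counters $(w,0)$, is undecidable. We fix one.

Introduce a *register* for each state, one for each counter, and a reference register $*$. Encode a machine configuration by a vector $n=(n_a)$ of non-negative integers:

- $n_*=0$;
- $n_q=0$ for the current state, and $n_q=2$ for the other states;
- $n_c$ is twice the value of counter $c$.

Applying a rule $r$ adds $2e_r$ to $n$, where $e_r$ has entries in $\{-1,0,1\}$. In the *half-way* vector $n+e_r$, all entries are non-negative and all state entries are at least 1.

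Fix a rational $\rho\in(0,1)$, and put $\tau=\rho^2$ and $u_a=\tau^{n_a}$. For each rule define a rational linear form

$$f_r(u)=\sum_af_{ra}u_a=\pm\Big(u_c-\frac{1+\tau}2u_*\Big)-\frac{u_*-u_q}{1-\tau},$$

with the plus sign for $r=(q,0)$ and the minus sign for $r=(q,+)$.

**Lemma 5** *If $n$ encodes a configuration in which $r$ applies, then $f_r(u)\ge(1-\tau)/2$. For every other encoded configuration, and every half-way vector, $f_r(u)\le-(1-\tau)/2$.*

*Proof.* If $n_q=0$, the last term vanishes, and either $u_c=1$ or $u_c\le\tau$ according as the counter is zero or not. If $n_q\ge1$, the last term contributes at most $-1$, and the first at most $(1+\tau)/2$. □

### 5.2 Switches and registers

An *α-link* is a pair of parallel edges with measurements $Z(\alpha)$ and $Z(-\alpha)$. The angle θ of $Z(\pm\beta)X(\delta)$ satisfies $\cos(\theta/2)=\cos(\beta/2)\cos(\delta/2)$. Hence, for $0<\beta<\pi$,

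$$2\theta^2=2\beta^2+\beta\cot(\beta/2)\,\delta^2+O(\delta^4). \tag{3}$$

This is the cost of an α-link between $X(\delta)$ and $I$ if $\beta=\alpha$, and between $X(\delta)$ and $Z(\pi)$ if $\beta=\pi-\alpha$. Between $X(\delta)$ and $X(\delta')$, take $\beta=\alpha$ and replace δ by $\delta-\delta'$.

With $h=\pi/(3\sqrt3)$, the coefficient of $\delta^2$ is $3h$ at $\beta=\pi/3$ and $2h$ at $\beta=2\pi/3$. We say that the link has *stiffness* 3 or 2. Because this ratio is rational, integer numbers of links can set decay rates exactly.

For each rule $r$ create a *switch* node, which will be either *off*, at $I$, or *on*, at $Z(\pi)$. For each register $a$ create a *front* node at $X(x_a)$ and a *back* node at $X(y_a)$. Create also a mirror copy of this pair, at $X(-x_a)$ and $X(-y_a)$, wired in the same way.

For a switch $r$ and a node $b$ of register $a$, define the rational number

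$$p_{rb}=\begin{cases}-\varepsilon f_{ra}&\text{if $b$ is a front node},\\[4pt]
\dfrac{\rho^{-e_{ra}}}{1-\varepsilon f_{ra}}-1&\text{if $b$ is a back node}.\end{cases}$$

We choose ρ close to 1, then a small rational $\varepsilon>0$, and then a small rational $\kappa>0$. In particular, $\kappa+\sum_r|p_{rb}|$ can be made as small as we wish. Let $H$ be a positive integer that clears all denominators below, and add the following links.

1. Join switch $r$ to register node $b$ by $H|p_{rb}|$ links. Take $\alpha=2\pi/3$ if $p_{rb}>0$, and $\alpha=\pi/3$ if $p_{rb}<0$.
2. Join each front node to its back node by $\kappa H/3$ links with $\alpha=\pi/3$.
3. Join each register node to the anchor by enough π/3-links to make its total stiffness $H$ when all switches are off.
4. For each α-link in item 1, join its switch to the anchor by a $(\pi-\alpha)$-link.
5. Join each switch to the anchor by a large number of π/2-links.

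Switching $r$ on changes the stiffness at $b$ by $Hp_{rb}$. Item 4 makes the costs of on and off equal when all register nodes are at $I$. A sweep updates the switches, then the front nodes, then the back nodes.

**Lemma 6** *Suppose that all nodes have the form described, with sufficiently small displacements $\delta_b$ at the register nodes.*

1. *Every mean at switch $r$ is $I$ or $Z(\pi)$. The cost of on minus the cost of off is*
$$hH\sum_bp_{rb}\delta_b^2+O\big(\max_b\delta_b^4\big). \tag{4}$$
2. *Suppose that only switch $r$ is on, and that the partner of register node $b$ is at $X(\delta')$. Then $b$ has the unique mean $X(\delta)$, where*
$$\delta=\frac{\kappa\,\delta'}{1+p_{rb}}\big(1+O(\delta'^2)\big). \tag{5}$$
*If no switch is on, the same holds with $p_{rb}=0$. Mirror nodes receive opposite displacements.*

*Proof.* At a switch, apply lemma 2 with the links of item 5 as the dominant term. The only candidates are one local minimum near $I$ and one near $Z(\pi)$. Because of the mirror nodes, the estimates are invariant under conjugation by both $X(\pi)$ and $Z(\pi)$. Each candidate is therefore fixed by both conjugations. The only rotations so fixed are $I$ and the three coordinate half-turns, so the candidates are exactly $I$ and $Z(\pi)$. Formula (4) follows from (3).

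At a register node, the links of item 3 dominate, since $\kappa+\sum_r|p_{rb}|$ is small. Lemma 2 gives a unique mean, near $I$. The estimates are invariant under conjugation by $X(\pi)$, so the mean has the form $X(\delta)$.

Conjugation by $Z(\pi)$ shows that δ is an odd function of $\delta'$, and it is analytic by the implicit function theorem. By (3), its linear term satisfies $H(1+p_{rb})\delta=\kappa H\delta'$. This gives (5). □

### 5.3 The simulation

Let $n^0$ encode the initial machine configuration. Start with all switches off and

$$x_a=\delta_0\rho^{n_a^0},\qquad y_a=\kappa x_a,$$

where $\delta_0>0$ is a small rational number independent of $w$.

Write $r_t$ for the switch that is on after sweep $t$, or $r_t=\varnothing$ if none is. Set $e_\varnothing=0$ and $f_\varnothing=0$. Put $n^t=n^{t-1}+e_{r_t}$ and $n^{-1}=n^0$.

**Lemma 7** *For suitable parameters, every mean is unique, and at most one switch is on whenever a register node is updated. Each machine step, with rule $r$, takes three sweeps, in which $r_t$ equals $r,r,\varnothing$. After the machine halts, all switches remain off.*

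*Proof.* Assume the statement up to sweep $t$, and put $\Lambda_t=\delta_0\kappa^{2t}$. By (5) and the definition of $p_{rb}$,

$$x_a^t=\frac{\Lambda_t\,\rho^{n_a^{t-1}}}{1-\varepsilon f_{r_ta}}\big(1+O(\delta_0^2)\big),\qquad 
y_a^t=\kappa\Lambda_t\,\rho^{n_a^t}\big(1+O(\delta_0^2)\big). \tag{6}$$

The factors $1-\varepsilon f_{ra}$ cancel exactly between the front and back updates, so they do not accumulate. The other errors are uniform in $t$ and $w$. Indeed, each application of (5) reduces the displacement by a factor of at least 2, so the relative errors have sum $O(\delta_0^2)$.

Substitute (6) in (4), and put $u_a=\tau^{n_a^{t-1}}\le1$. In sweep $t+1$, the cost of on minus the cost of off at switch $r$ is

$$2hH\Lambda_t^2\Big(-\varepsilon f_r(u)+O(\varepsilon^2+\kappa^2)+O(\delta_0^2)\Big).$$

The constant in the first error term depends only on the machine and on ρ. Choose ε, then κ, and finally $\delta_0$ so that the total error is less than $\varepsilon(1-\tau)/2$. By lemma 5, the choice is then strict, and $r$ is on exactly when $n^{t-1}$ encodes a configuration in which $r$ applies.

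Suppose a machine step begins with $n^{t-1}=n^t=n$ and applicable rule $r$. Then $r_{t+1}=r_{t+2}=r$. The vector $n^{t+1}=n+e_r$ is half-way, so $r_{t+3}=\varnothing$. Thus $n^{t+2}=n^{t+3}=n+2e_r$, as required at the start of the next step. In a halting state no rule applies. □

If the machine halts, the switches stop moving and (6) shows that all register nodes tend to $I$. If it does not halt, some switch turns through π infinitely often. So the algorithm converges exactly when the machine halts.

### 5.4 Passing to a simple graph with exact measurements

*Proof of theorem 2.* First we release the anchor. Add a new node at $I$, joined to the anchor by many edges with measurement $I$, and update both nodes at the end of each sweep. At that time the estimates at the anchor are within $3\pi/4$ of $I$, and are invariant under conjugation by $X(\pi)$ and $Z(\pi)$. As in lemma 6, its unique mean is $I$. Both nodes therefore stay at $I$.

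Next we use the standard covering construction for voltage graphs [6]. Number the edges $e=1,\dots,m$, and orient each from its earlier endpoint $i$ to its later endpoint $j$. Write its measurement as $Z(k_e\pi/6)$.

Replace each node $j$ by nodes $(j,k,l)$, with $k\in\mathbb Z_{12}$ and $l\in\mathbb Z_m$. Replace edge $e$ by the edges

$$(j,k,l)\ \sim\ (i,\,k+k_e,\,l+e),$$

all with measurement $I$. Different edges have different shifts in $l$, so the new graph is simple. Update the copies of each node consecutively, and initialize

$$R_{(j,k,l)}=Z(k\pi/6)R_j.$$

The estimates at $(j,k,l)$ are those at $j$, multiplied on the left by $Z(k\pi/6)$. Copies of the same node are not adjacent. Hence the means remain unique, and the displayed relation is restored once all copies of a node have been updated.

Any connected component contains a copy of every original node. Taking one such component gives the required graph, and it does not depend on $w$. □

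**Corollary 1** *Among the convergent runs of theorem 2, no computable function of $w$ bounds the number of the last sweep in which a node turns through π.*

*Proof.* By lemma 7, such a function would bound the halting time of the machine, and so decide whether it halts. □

## 6 Conditions for Convergence

We return to arbitrary measurements and either cost. We use the Łojasiewicz gradient inequality [10] in the following form. If $C$ is analytic near a compact set on which it equals $C_\infty$, then there are $K>0$ and $\vartheta\in(0,1)$ such that, near that set,

$$|C-C_\infty|^\vartheta\le K|\nabla C|. \tag{7}$$

### 6.1 Residuals below π/2

**Theorem 3** *Suppose that, from some update onwards, all residuals in a run of the cyclic algorithm are at most $r$, where $r<\pi/2$. Then the run converges to a stationary point.*

*Proof.* Before an update, the estimates lie in the ball of radius $r$ about the current rotation. By (F3), so does the geodesic to the new rotation. Along it all residuals are at most $2r<\pi$. By (F1), the block Hessian is uniformly positive definite there, and the full Hessian is bounded.

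Let $a_t$ be the excess of the cost over its limit after sweep $t$, and let $s_t$ be the total distance moved in that sweep. Uniform convexity gives $a_t-a_{t+1}\ge cs_{t+1}^2$. Each block gradient vanishes just after its own update, so $|\nabla C|=O(s_t)$ at the end of sweep $t$. By (7), $a_t^\vartheta=O(s_t)$ for large $t$.

If $a_t$ becomes zero, the run stops moving. Otherwise, concavity gives

$$a_t^{1-\vartheta}-a_{t+1}^{1-\vartheta}\ge c'\,\frac{s_{t+1}^2}{s_t}\ge c'(2s_{t+1}-s_t).$$

Summing shows that $\sum s_t<\infty$. So the run converges, and its gradient tends to zero. □

By part 4 of theorem 1, it is not enough for the largest residual to tend to π/2. The threshold is therefore sharp.

### 6.2 Random choice of nodes

In both examples, the effects of several large turns cancel before a neighbour has a chance to react. Choosing nodes at random prevents this from continuing forever.

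**Theorem 4** *On a connected simple graph, choose the node for each update independently and uniformly at random. Break ties by any measurable rule that does not depend on future choices. Then, for all measurements and initial values, the configurations converge almost surely to a stationary point.*

*Proof.* We use the conditional Borel–Cantelli lemma [5]: if $X_t$ is a non-negative, uniformly bounded, adapted sequence, then almost surely $\sum X_t<\infty$ implies $\sum\mathbb E[X_t\mid\text{past}]<\infty$.

Let $z_t$ be the configuration before update $t$, and $j_t$ the node chosen. Let $g_j(z)$ be the decrease in cost obtained by updating $j$ at $z$. This is a continuous function of $z$. Since $\sum_tg_{j_t}(z_t)<\infty$, the lemma gives $g_j(z_t)\to0$ almost surely for every $j$.

At every limit point, each rotation is therefore a mean of its estimates. By (F2), such a point has all residuals below π, and it is stationary.

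Next, the step lengths tend to zero. Otherwise there would be two limit points differing at exactly one node $j$. Take a neighbour $i$ of $j$. The gradient at $i$ vanishes at both points, and only the single edge $ij$ has changed. That edge must contribute the same gradient at both. Since $\psi'$ is strictly increasing, (F1) shows that its contribution determines $R_j$. This is a contradiction.

For large $t$, the block Hessian along each step is thus bounded above and below by positive constants. The step length is $O(|\nabla_{j_t}C|)$, and the cost decreases by at least $c|\nabla_{j_t}C|^2$.

Define $X_t=|\nabla_{j_t}C(z_t)|^2/|\nabla C(z_t)|$, taking $X_t=0$ if the gradient is zero or undefined. This sequence is uniformly bounded. With $a_t=C(z_t)-C_\infty$, inequality (7) and concavity give, for large $t$,

$$a_t^{1-\vartheta}-a_{t+1}^{1-\vartheta}\ge c'X_t.$$

Hence $\sum X_t<\infty$ almost surely. The conditional expectation of $X_t$ is $|\nabla C(z_t)|$ divided by the number of nodes. Applying the lemma again shows that the gradient norms, and so the step lengths, are summable. The run converges, and its limit is stationary. □

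## 7 Summary

For the geodesic and quaternion L₂ costs, the cyclic algorithm has no general convergence guarantee, even with exact measurements and unique means. For the geodesic cost, the initial values from which it converges cannot be recognized by any algorithm. An eventual residual bound below π/2, or independent random choice of nodes, restores convergence to a stationary point.

The counterexamples use large graphs and exactly balanced measurements. Theorem 1 tolerates perturbation of the initial values, whereas theorem 2 is proved only for specially constructed ones. We have not settled the cyclic algorithm for generic noisy measurements, or for the chordal and L₁ costs.
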